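\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\title{Sketching Intersection Profiles at High Accuracy:\\
The Limit of the Quadratic Bound and\\ an Exact Exponent for Very Small Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intersection profile of a distribution $D$ on $2^{[n]}$ maps each set $S$ to
$\Pr_{T\sim D}[S\cap T\neq\varnothing]$. Sampling sketches it within additive error $\eps$ using
$O(n^2/\eps^2)$ bits. Chierichetti et al.\ recently used a matching lower bound, valid for
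$\eps>1/\sqrt n$, to derive lower bounds for vertex neighborhoods, coverage functions and Random
Utility Models. We study how far this quadratic bound extends.
(i) For $\eps$ below a small constant, the optimal size is $(n/\eps)^{2-o(1)}$ if and only if
$\eps=2^{-o(n)}$.
(ii) For $\eps=2^{-\alpha n}$ with $\alpha>0$ fixed, the optimal size is $2^{(E(\alpha)+o(1))n}$
for a concave function $E(\alpha)<2\alpha$. We find $E$ in closed form for all
$\alpha\ge 0.537$.
(iii) The closed form is a lower bound for smaller $\alpha$ too, but an example built from binary
matrices beats it for all sufficiently small $\alpha$.

The same exponent governs Random Utility Models, as well as additive and multiplicative sketches
of coverage functions and bipartite neighborhoods over suitable exponentially large universes.
The proofs rest on a characterization of sketch size by the weighted singular values of the
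disjointness matrix.
\end{abstract}

\section{Introduction}

A random sample is the simplest summary of a distribution, and a basic question in sketching is
when one can do better. We consider this question for the \emph{intersection profile}
$F_D(S)=\Pr_{T\sim D}[S\cap T\ne\varnothing]$ of a distribution $D$ on subsets of $[n]$. Let
$\kappa(n,\eps)$ be the number of bits needed to recover all values of an arbitrary profile
within additive error $\eps$.

Storing $O(n/\eps^2)$ samples gives $\kappa(n,\eps)=O(n^2/\eps^2)$. Chierichetti, Giacchini,
Kumar, Panconesi, Tani and Tomkins~\cite{CGKPTT} observed that results on itemset
frequencies~\cite{LMTU} give a matching lower bound for small $\eps>1/\sqrt n$, and they
transferred it to three other problems. Some restriction on $\eps$ is unavoidable, since the table
of all answers takes only $O(2^n\log(1/\eps))$ bits. One might expect the optimal size to be the
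smaller of the sample and the table. We show that sampling has the right exponent for every
$\eps=2^{-o(n)}$, but that both methods lose an exponential factor at $\eps=2^{-\alpha n}$, for
every fixed $0<\alpha<1$.

\subsection{The Size of a Sketch at High Accuracy}

Throughout, $\log$ is in base 2, $H$ is the binary entropy, and $L=\log(1/\eps)$.

\paragraph{The range of the quadratic bound.}
For $2^{-n}\le\eps\le2^{-14}$ we prove (Theorem~\ref{thm:range})
\[
\frac{n^2}{\eps^2}\cdot2^{-O\left(1+L/\log(2n/L)\right)}
\;\le\;\kappa(n,\eps)\;\le\;
O\Big(\frac{n^2}{\eps^2}\Big)\cdot2^{-L^{3/2}/(6\sqrt n)}.
\]
The lower bound extends the quadratic bound, up to a factor $\eps^{o(1)}$, from polynomially small
errors to all $\eps=2^{-o(n)}$. The upper bound shows that it extends no further.

\paragraph{An exact exponent.}
For every $\alpha>0$, the limit $E(\alpha)=\lim_n\frac1n\log\kappa(n,2^{-\alpha n})$ exists
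(Corollary~\ref{cor:exponent}). For a parameter $0<t\le1/2$, put
\begin{equation}\label{eq:param}
\rho=\frac{1-t}{1-t+t^2},\qquad
\beta=\frac{t^2(2-t)}{(1-t)(1-t+t^2)},\qquad
\alpha(t)=\log\frac1\rho+\beta\log\frac1t.
\end{equation}
We show (Theorem~\ref{thm:exact}) that
\begin{equation}\label{eq:closed}
E(\alpha(t))=H(\beta)\qquad\text{for }\ 2-\sqrt3\le t\le\frac{3-\sqrt5}{2}.
\end{equation}
These values of $t$ cover every $\alpha$ from $\alpha_0=0.5364\ldots$ to $1$, and $E(\alpha)=1$
for $\alpha\ge1$. The lower and upper bounds behind~\eqref{eq:closed} differ by a factor of only
$O(n^2)$. For instance, $t=1/3$ gives $\alpha\approx0.788$ and $E(\alpha)=H(5/14)\approx0.940$.

\paragraph{A change of regime.}
The lower bound in~\eqref{eq:closed} comes from sets whose items are chosen independently, and it
remains valid as $t\to0$. However, it stops being tight. We give a strictly better bound for all
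small $\alpha$ by using graphs of linear maps over $\F_2$ (Theorem~\ref{thm:example}). Hence the
formula~\eqref{eq:closed} cannot hold on the whole range. We do not determine $E(\alpha)$ for
$0<\alpha<\alpha_0$.

\paragraph{Techniques.}
Weight the rows and columns of the disjointness matrix by two probability distributions. We show
that, up to polynomial factors in the size and the error, $\kappa(n,\eps)$ is the largest number
of singular values above $\eps$ that a weighting can produce (Theorem~\ref{thm:spectral}). A
lower bound then needs one good weighting, while an upper bound must control all of them. In the
range of~\eqref{eq:closed}, a single explicit expansion of the matrix does this. Outside that
range we do not know the extremal weighting. We instead use its second-order optimality
conditions to show that deleting one item changes the spectrum very little.

\subsection{Applications}

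Let $\eps=2^{-\alpha n}$ with $\alpha>0$ fixed. Each of the three problems of~\cite{CGKPTT} has
bit complexity $2^{(E(\alpha)+o(1))n}$ in the following setting (Theorem~\ref{thm:apps}).
\begin{enumerate}
\item[(i)] \emph{Vertex neighborhoods} of subsets of the $n$-vertex side of a bipartite graph
whose other side has $m$ vertices, where $n/\eps^2\le m\le2^{n^2}$. The error may be additive
$\eps m$ or multiplicative $1\pm\eps$.
\item[(ii)] \emph{Coverage functions} of $n$ sets in a universe of size $m$ in the same range,
again with either kind of error.
\item[(iii)] \emph{Random Utility Models (RUMs)} on $n$ items, with the error of each winning
distribution measured in any $\ell_p$-norm.
\end{enumerate}

\section{Related Work}

\paragraph{Itemset frequencies and intersection profiles.}
Liberty, Mitzenmacher, Thaler and Ullman~\cite{LMTU} proved that sampling is optimal, up to an
iterated logarithm, when $1/\eps$ is polynomial in $n$. They note that this loss can be removed
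for $\eps>1/\sqrt n$. An elementary proof for constant $\eps$ appears in~\cite{CGKPTT}. The two
kinds of auxiliary items in Lemma~\ref{lem:lower} follow the amplification idea of~\cite{LMTU} and
the low-degree and high-degree items of~\cite{CGKPTT}. The reductions that give the lower bounds
in Section~\ref{sec:apps} are from~\cite{CGKPTT}.

\paragraph{Discrepancy.}
The closest result at exponential scale is due to Matou\v sek, Nikolov and Talwar~\cite{MNT}.
Using the $\gamma_2$ norm, they showed that subcubes of the Boolean cube have hereditary
discrepancy $(2/\sqrt3)^{n+o(n)}$. By the standard halving argument, this gives
$E(\alpha)\le\alpha+\log(2/\sqrt3)$, a line that touches the curve~\eqref{eq:closed} at
$\alpha_0$. We borrow their use of the Cauchy--Binet formula to pass from weighted singular values
to minors. Volume arguments based on minors go back to~\cite{LSV}, and sparsification by repeated
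partial coloring is a known method; see, e.g.,~\cite{RR}.

\paragraph{Low-rank approximations of disjointness.}
Given Theorem~\ref{thm:spectral}, the qualitative statement $E(\alpha)<2\alpha$ can also be derived
from small-error polynomials for OR~\cite{BCWZ}. Under product distributions, Bottesch, Gavinsky
and Klauck~\cite{BGK}, building on~\cite{BFS}, give a quantum protocol for disjointness of cost
$\tilde O(n^{1/3}\log(1/\delta))$ at error $\delta$. They also state a bound of
$\tilde O(n^{1/4})$ at constant error. Such protocols yield low-rank approximations, so we do not
claim that Theorem~\ref{thm:range} locates the first point at which sampling can be improved.
Our spectral inequality, Theorem~\ref{thm:schatten}, is proved differently. It has no logarithmic
loss, which matters when $L=\Theta(n)$.

\section{Background: Sketches and the Disjointness Matrix}

Let $\cD_n$ be the set of distributions on $2^{[n]}$, and write $[P]$ for the indicator of a
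statement $P$.

\begin{definition}[Sketch]
An \emph{$\eps$-additive sketch} of size $\kappa$ consists of an encoder that maps each profile
$F_D$, $D\in\cD_n$, to a $\kappa$-bit string, and a decoder that, given this string and any
$S\subseteq[n]$, returns $F_D(S)$ within $\eps$. The least possible size is $\kappa(n,\eps)$.
\end{definition}

The \emph{disjointness matrix} $A$ has entries $A_{S,T}=[S\cap T=\varnothing]$ for
$S,T\subseteq[n]$. Thus $F_D(S)=1-\sum_TA_{S,T}D(T)$. We write
$\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of a matrix $M$, padded with zeros,
and $\|M\|_r=(\sum_k\sigma_k(M)^r)^{1/r}$ for its Schatten norm.

\begin{definition}[Weighted spectrum]
For $p,q\in\cD_n$, let $A[p,q]$ be the matrix with entries $\sqrt{p_Sq_T}\,A_{S,T}$. For
$0<\eps\le1$, define
\[
s_k(n)=\max_{p,q\in\cD_n}\sigma_k(A[p,q]),\qquad \nu(n,\eps)=\max\{k: s_k(n)\ge\eps\}.
\]
\end{definition}

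We have $\|A[p,q]\|_2\le1$ and $s_1(n)=1$, so $1\le\nu(n,\eps)\le\min\{2^n,\eps^{-2}\}$. Taking
products of weightings on disjoint sets of items gives Kronecker products of the matrices.
Therefore
\begin{equation}\label{eq:super}
\nu(n+n',\eps\eps')\ge\nu(n,\eps)\,\nu(n',\eps').
\end{equation}

We use three known results. The first is the partial coloring lemma, with its approximation
parameter sent to zero by compactness.

\begin{theorem}[Lovett and Meka~\cite{LM}]\label{thm:LM}
Let $v_1,\dots,v_N\in\R^h$ and $c_1,\dots,c_N\ge0$ satisfy $\sum_je^{-c_j^2/16}\le h/16$. Then some
$x\in[-1,1]^h$ has at least $h/2$ coordinates in $\{-1,1\}$ and satisfies
$|\langle x,v_j\rangle|\le c_j\|v_j\|_2$ for every $j$.
\end{theorem}

\begin{theorem}[Ball, Carlen and Lieb~\cite{BCL}]\label{thm:BCL}
For $1\le r\le2$ and matrices $Y,N$ of the same shape,
$\frac12(\|Y+N\|_r^2+\|Y-N\|_r^2)\ge\|Y\|_r^2+(r-1)\|N\|_r^2$.
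\end{theorem}

\begin{theorem}[Three lines theorem for Schatten norms~{\cite[\S III.13]{GK}}]\label{thm:lines}
Let $\Phi$ be a matrix-valued function that is bounded and analytic on the strip
$0\le\operatorname{Re}z\le1$. If $\|\Phi(iy)\|_\infty\le1$ and $\|\Phi(1+iy)\|_1\le M$ for all
real $y$, then $\|\Phi(x)\|_{1/x}\le M^x$ for $0<x<1$.
\end{theorem}

\section{A Spectral Characterization of Sketch Size}

In this section we reduce the sketching problem to the study of $\nu$.

\begin{theorem}\label{thm:spectral}
There is an absolute constant $c\ge1$ such that, for $n\ge3$ and $0<\eps\le1/120$,
\[
\nu(n-2,120\eps)\;\le\;\kappa(n,\eps)\;\le\;c\,(n+L)\cdot\nu\Big(n,\frac{\eps}{c\,n^{3/2}}\Big).
\]
\end{theorem}

The two directions come from the following lemmas, which we will also use directly.

\begin{lemma}\label{lem:lower}
For $n,m\ge1$ and $0<\eps\le1/120$, we have $\kappa(n+2m,\eps)\ge m^2\,\nu(n,120\eps)$.
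\end{lemma}

\begin{lemma}\label{lem:upper}
There is an absolute constant $c_0$ with the following property. For every integer $d\ge1$ and
every $D\in\cD_n$, some $D'\in\cD_n$ supported on $O(d)$ sets satisfies
\[
\max_S|F_D(S)-F_{D'}(S)|\le\eta_d:=c_0\sqrt n\sum_{i\ge0}s_{2^id}(n).
\]
Moreover, if $2\eta_d\le\eps\le1/2$, then $\kappa(n,\eps)=O(d\,(n+L))$.
\end{lemma}

\begin{proof}[Proof that Theorem~\ref{thm:spectral} follows from the lemmas]
For the lower bound, take $m=1$. For the upper bound, take $d=\nu(n,\eps/(cn^{3/2}))+1$. The sum
defining $\eta_d$ has at most $n+1$ nonzero terms, each smaller than $\eps/(cn^{3/2})$. Thus
$2\eta_d\le\eps$ when $c$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $d=\nu(n,120\eps)$, attained by $p,q$. By the Cauchy--Binet formula, the sum of the squared
$d\times d$ minors of $A[p,q]$ is the $d$th elementary symmetric function of its squared singular
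values. It is therefore at least $(120\eps)^{2d}$. The sum of $\prod_{S\in\mathcal S}p_S$ over
families $\mathcal S$ of $d$ distinct sets is at most $1/d!$, and the same holds for $q$. Hence $A$
has a $d\times d$ submatrix $M$ with
\[
|\det M|\ge d!\,(120\eps)^d\ge(120\eps d/e)^d.
\]
Let $S_1,\dots,S_d$ index its rows and $T_1,\dots,T_d$ its columns.

Add new items $u_1,\dots,u_m,v_1,\dots,v_m$, and let $N=m^2d$. Each array
$z\in[0,1]^{m\times m\times d}$ defines a distribution $D_z$ as follows. Choose
$(i,b)\in[m]\times[d]$ uniformly and start with the set $T_b\cup\{u_i\}$. Then insert each $v_k$
independently with probability $1-z_{ikb}$. For $I\subseteq[m]$, $k\in[m]$ and $a\in[d]$, we have
\[
1-F_{D_z}\big(S_a\cup\{u_i:i\notin I\}\cup\{v_k\}\big)=\frac1m\sum_{i\in I}y_{ika},
\qquad\text{where } y_{ika}=\frac1d\sum_bM_{ab}z_{ikb}.
\]

Suppose that $z$ and $z'$ receive the same sketch. For fixed $k,a$, take $I$ to be the set on which
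$y_{ika}>y'_{ika}$, and then its complement. This gives
$\frac1m\sum_i|y_{ika}-y'_{ika}|\le4\eps$, and so $\|y-y'\|_1\le4\eps N$. The vectors $y$ that
share a sketch thus lie in an $\ell_1$-ball of volume $(8\eps N)^N/N!\le(8e\eps)^N$.

On the other hand, the linear map $z\mapsto y$ consists of $m^2$ copies of $M/d$. The image of the
cube therefore has volume at least $(120\eps/e)^N$. The number of distinct sketches is at least
$(15/e^2)^N>2^N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We shrink the support in steps. Suppose the current distribution $w$ has support size
$m\ge1000d$. Put $h=\lfloor m/2\rfloor$ and $k=\lfloor h/100\rfloor\ge d$, and write $s_k=s_k(n)$.
Let $\mathcal T$ consist of the $h$ lightest sets in the support. Each has weight at most $1/h$.
For each query $S$, let $v_S=(A_{S,T}w_T)_{T\in\mathcal T}\in\R^h$.

We first find a large subspace on which all the $v_S$ are short. For any $p\in\cD_n$, the matrix
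with rows $\sqrt{p_S}\,v_S$ is obtained from $h$ columns of $A[p,w]$ by multiplying each by at most
$1/\sqrt h$. Its $k$th singular value is thus at most $s_k/\sqrt h$. If $X$ is the projection
orthogonal to its top $k$ right singular vectors, then $\sum_Sp_S\,v_S^\top Xv_S\le s_k^2$. This
projection lies in the compact convex set
\[
\mathcal X=\{X: 0\preceq X\preceq I,\ \tr(I-X)\le k\}.
\]
By the minimax theorem, a single $X\in\mathcal X$ satisfies $v_S^\top Xv_S\le s_k^2$ for all $S$.
Let $\Pi$ be the projection onto the eigenspaces of $X$ with eigenvalue at least $1/2$. Then
$\dim\ker\Pi\le2k$, and $\|\Pi v_S\|_2^2\le2s_k^2$ for all $S$.

Apply Theorem~\ref{thm:LM} with threshold $0$ for $v_\varnothing$ and for a basis of $\ker\Pi$, and
with threshold $4\sqrt n$ for each $\Pi v_S$. This is allowed because
$2k+1+2^ne^{-n}\le h/16$. We obtain $x$ with
\[
\langle x,v_\varnothing\rangle=0,\qquad
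|\langle x,v_S\rangle|=|\langle x,\Pi v_S\rangle|\le6\sqrt n\,s_k\quad\text{for all }S.
\]
After possibly negating $x$, at least $h/4\ge m/9$ of its coordinates equal $-1$. Replace $w_T$ by
$(1+x_T)w_T$ for $T\in\mathcal T$. The result is a distribution with support size at most $8m/9$,
and its profile has moved by at most $6\sqrt n\,s_k$.

Repeat until the support has size below $1000d$. For each $i$, only $O(1)$ steps have
$2^id\le k<2^{i+1}d$, which gives the error bound.

Finally, to store a distribution on $m$ sets, list the sets and round the weights to multiples of
$1/K$ that sum to one, where $K=\lceil2m/\eps\rceil$. This adds error at most $\eps/2$ and takes
$mn+\lceil\log\binom{K+m}{m}\rceil=O(m(n+L))$ bits.
\end{proof}

\begin{corollary}\label{cor:exponent}
For $\alpha\ge0$, the limit $E(\alpha)=\lim_n\frac1n\log\nu(n,2^{-\alpha n})$ exists. The function
$E$ is continuous, nondecreasing and concave, and $0\le E(\alpha)\le\min\{1,2\alpha\}$. If
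$L/n\to\alpha>0$, then $\kappa(n,\eps)=2^{(E(\alpha)+o(1))n}$.
\end{corollary}

\begin{proof}
By~\eqref{eq:super} and Fekete's lemma, the limit exists and is midpoint concave. It is
nondecreasing and satisfies the stated bounds, so it is concave and continuous. The last claim
follows from Theorem~\ref{thm:spectral} and continuity.
\end{proof}

\section{The Exact Exponent for Very Small Errors}

Let $t_0=2-\sqrt3$ and $t_1=(3-\sqrt5)/2$, and recall $\rho$, $\beta$ and $\alpha(t)$
from~\eqref{eq:param}.

\begin{theorem}\label{thm:exact}
Fix $t\in[t_0,t_1]$ and let $\eps=2^{-\alpha(t)n}$. Then
\[
\Omega\big(n^{-1/2}\,2^{H(\beta)n}\big)\;\le\;\kappa(n,\eps)\;\le\;O\big(n^{3/2}\,2^{H(\beta)n}\big).
\]
The lower bound holds for every fixed $t\in(0,t_1]$.
\end{theorem}

Substitution gives $\alpha(t_0)=\alpha_0=0.5364\ldots$, while at $t_1$ we have $\alpha=1$ and
$\beta=1/2$. So the theorem determines $E$ on $[\alpha_0,1]$, and Corollary~\ref{cor:exponent} then
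gives $E(\alpha)=1$ for $\alpha\ge1$. We start with the spectrum for independent items.

\begin{lemma}\label{lem:product}
For $0<t\le1/2$ and $0\le j\le n$, we have $\nu(n,\rho^nt^j)\ge\binom nj$.
\end{lemma}

\begin{proof}
Let $\mu$ be the distribution on $\{0,1\}$ with $\mu(1)=t/(1-t+t^2)$. For a single item,
\[
A[\mu,\mu]=\rho\begin{pmatrix}1-t&\sqrt t\\ \sqrt t&0\end{pmatrix}.
\]
This matrix has eigenvalues $\rho$ and $-\rho t$, with unit eigenvectors
$e_0=(1,\sqrt t)/\sqrt{1+t}$ and $e_1=(-\sqrt t,1)/\sqrt{1+t}$. Its $n$th Kronecker power has the
singular value $\rho^nt^j$ with multiplicity $\binom nj$.
\end{proof}

The value of $\beta$ is chosen so that these eigenvectors satisfy a pointwise identity. The
identity lets us bound the spectrum under every other weighting as well.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Note that $\eps=\rho^nt^{\beta n}$. For the lower bound, let $j=\lfloor\beta n\rfloor-5$. Since
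$\rho\le1$ and $t_1^{-5}>120$, we have $\rho^{n-2}t^j\ge120\eps$. Theorem~\ref{thm:spectral} and
Lemma~\ref{lem:product} give $\kappa(n,\eps)\ge\binom{n-2}{j}=\Omega(2^{H(\beta)n}/\sqrt n)$.

For the upper bound, we use $\beta/(1-\beta)=t^2(2-t)/(1-2t)$. This ratio is at least $t$ when
$t^2-4t+1\le0$, and at most $1$ when $t^2-3t+1\ge0$. Thus, for $t\in[t_0,t_1]$,
\begin{equation}\label{eq:ratio}
t\le\frac{\beta}{1-\beta}\le1.
\end{equation}
For $a,z\in\{0,1\}$, let $\phi_a(z)=e_a(z)/\sqrt{\mu(z)}$. The definition of $\beta$ gives
\[
(1-\beta)e_0(1)^2+\beta e_1(1)^2=\frac{t+\beta(1-t)}{1+t}=\mu(1).
\]
The same identity holds at $z=0$, because both sides sum to one over $z$. Hence
$(1-\beta)\phi_0(z)^2+\beta\phi_1(z)^2=1$ for both values of $z$.

For $J,S\subseteq[n]$, put $\phi_J(S)=\prod_i\phi_{[i\in J]}([i\in S])$ and
$b_J=\beta^{|J|}(1-\beta)^{n-|J|}$. Multiplying over the items, we get, for all $S$ and $T$,
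\begin{equation}\label{eq:expand}
A_{S,T}=\sum_J\rho^n(-t)^{|J|}\phi_J(S)\phi_J(T),\qquad \sum_Jb_J\,\phi_J(S)^2=1.
\end{equation}
Let $R=2^{H(\beta)n}$. Since $\beta\le1/2$, the terms with $|J|\le\beta n$ form a matrix of rank at
most $R$. By~\eqref{eq:ratio}, the ratio $\rho^nt^{|J|}/b_J$ is a nonincreasing function of $|J|$,
and its value at $\beta n$ is $\eps R$. So, under any weighting $p,q$, the remaining terms form a
matrix whose Schatten 1-norm is at most
\[
\eps R\sum_Jb_J\Big(\sum_Sp_S\phi_J(S)^2\Big)^{1/2}\Big(\sum_Tq_T\phi_J(T)^2\Big)^{1/2}\le\eps R,
\]
by Cauchy--Schwarz and~\eqref{eq:expand}. It follows that $s_k(n)\le2\eps R/k$ for all $k\ge2R$.
For $d\ge2R$ we then have $\eta_d\le4c_0\sqrt n\,\eps R/d$, and Lemma~\ref{lem:upper} applies with
$d=O(\sqrt n\,R)$.
\end{proof}

\section{The Range of the Quadratic Bound}\label{sec:range}

We now give bounds that hold from small constant errors down to $2^{-n}$.

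\begin{theorem}\label{thm:range}
There is an absolute constant $C$ such that, whenever $14\le L\le n$,
\[
\frac{n^2}{\eps^2}\cdot2^{-C\left(1+L/\log(2n/L)\right)}
\;\le\;\kappa(n,\eps)\;\le\;
C\,\frac{n^2}{\eps^2}\cdot2^{-L^{3/2}/(6\sqrt n)}.
\]
In particular, $E(\alpha)\le2\alpha-\alpha^{3/2}/6$ for $0<\alpha\le1$.
\end{theorem}

For $L>n$, the table of answers has size $O(L/\eps)$. Together with the theorem, this gives a
dichotomy.

\begin{corollary}
Let $\eps=\eps(n)\le2^{-14}$. Then $\kappa(n,\eps)=(n/\eps)^{2-o(1)}$ as $n\to\infty$ if and only
if $\eps=2^{-o(n)}$.
\end{corollary}

The trivial inequality $\|A[p,q]\|_2\le1$ recovers the sampling bound through
Lemma~\ref{lem:upper}. Our key step is to show that the norm grows very slowly as the index moves
below~$2$.

\begin{theorem}\label{thm:schatten}
Let $0<\theta\le1/10$ and $r=2-2\theta$. For all $p,q\in\cD_n$, we have
$\|A[p,q]\|_r^r\le2^{30n\theta^3}$.
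\end{theorem}

\begin{proof}[Proof that Theorem~\ref{thm:range} follows from Theorem~\ref{thm:schatten}]
For the upper bound, take $\theta=\frac1{10}\sqrt{L/n}$ and $Z=2^{30n\theta^3}$. Then
$s_k(n)\le(Z/k)^{1/r}$, so $\eta_d\le4c_0\sqrt n\,(Z/d)^{1/r}$. Lemma~\ref{lem:upper} applies with
\[
d=\big\lceil Z(8c_0\sqrt n/\eps)^r\big\rceil=O(n/\eps^2)\cdot2^{30n\theta^3-2\theta L}.
\]
The last exponent equals $-0.17L^{3/2}/\sqrt n$, as needed.

For the lower bound, let $\ell=\log(n/L)$. If $\ell<64$, the claimed bound is at most $1$ when $C$
is large, so assume $\ell\ge64$. Put
\[
j=\lceil4L/\ell\rceil,\qquad b=\big\lfloor e^{-4}(120\eps)^{-2/j}\big\rfloor.
\]
We have $L/j\ge\min\{L,\ell/8\}\ge8$ and $(120\eps)^{-2}\ge2^L$, so $b\ge4$. Also
$b\le2^{2L/j}\le\sqrt{n/L}$, so $jb\le\sqrt{nL}\le n/2$.

Use Lemma~\ref{lem:product} on $jb$ items with $t=b^{-1/2}$. Since
$1/\rho=1+t^2/(1-t)\le e^{2t^2}$, we get $\rho^{jb}t^j\ge e^{-2j}b^{-j/2}\ge120\eps$. Therefore
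\[
\nu(jb,120\eps)\ge\binom{jb}{j}\ge b^j\ge(120\eps)^{-2}(2e^4)^{-j}.
\]
Now apply Lemma~\ref{lem:lower} with $m=\lfloor n/4\rfloor$, noting that $\kappa$ is nondecreasing
in the number of items.
\end{proof}

We prove Theorem~\ref{thm:schatten} by deleting one item from an extremal weighting. The loss is
controlled by the squared norm of one block of the gradient of $\|\cdot\|_r$. At $r=2$ this block
vanishes, which gives a factor $\theta^2$. Extremality forces the block to have small weight, which
gives the third factor of $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
Let $Z_n=\max_{p,q\in\cD_n}\|A[p,q]\|_r^r$. Since $Z_0=1$, it suffices to show that
$Z_{n-1}/Z_n\ge2^{-30\theta^3}$.

Fix a maximizing pair $p,q$ and let $Y=Z_n^{-1/r}A[p,q]$. Write $Y=U\Sigma V^\top$, where $U$ and
$V$ have orthonormal columns $u_k$ and $v_k$, and $\Sigma$ is diagonal with entries $\sigma_k>0$.
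Thus $\sum_k\sigma_k^r=1$. Let $P$ be the coordinate projection onto the sets that contain item
$n$. Any two such sets intersect, so $PYP=0$. Define
\[
\bar p=\sum_k\sigma_k^r\|Pu_k\|_2^2,\qquad \bar q=\sum_k\sigma_k^r\|Pv_k\|_2^2.
\]
The following consequence of extremality is proved in Appendix~\ref{app:second}.

\begin{lemma}\label{lem:second}
$\sqrt{\bar p\bar q}\le4\theta$.
\end{lemma}

Let $r'=r/(r-1)$ and $G=U\Sigma^{r-1}V^\top$. Then $\|G\|_{r'}=1$ and $\langle G,Y\rangle=1$. To
bound the block $PGP$, consider
\[
\Phi(z)=PU\Sigma^{rz}V^\top P,\qquad
\psi(z)=\frac{\sin\frac\pi2(z-1/r)}{\sin\frac\pi2(z+1/r)}.
\]
For real $y$, we have $\|\Phi(iy)\|_\infty\le1$ and
\[
\|\Phi(1+iy)\|_1\le\sum_k\sigma_k^r\|Pu_k\|_2\|Pv_k\|_2\le\sqrt{\bar p\bar q}\le4\theta.
\]
The function $\psi$ has modulus one on both boundary lines, and its only zero in the strip is a
simple zero at $1/r$. Since $\Phi(1/r)=PYP=0$, the quotient $\Phi/\psi$ is bounded and analytic on
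the strip. Apply Theorem~\ref{thm:lines} to it at the point $1/r'$, where $\Phi$ equals $PGP$:
\[
\|PGP\|_{r'}\le\sin\Big(\frac{\pi\theta}{2(1-\theta)}\Big)\,(4\theta)^{1/r'}.
\]
Here $2/r'=1-\theta/(1-\theta)$, the sine is at most $1.75\,\theta$, and
$(4\theta)^{-\theta/(1-\theta)}\le1.2$. Hence $\|PGP\|_{r'}^2\le16\theta^3$.

Now delete item $n$. That is, let $X$ have entries
$Z_n^{-1/r}\sqrt{p_Sq_T}\,[S\cap T\subseteq\{n\}]$. Merging proportional rows and columns shows
that $X$ has the same nonzero singular values as $Z_n^{-1/r}A[p',q']$, where
$p',q'\in\cD_{n-1}$ are the marginals of $p,q$. Thus $\|X\|_r^r\le Z_{n-1}/Z_n$. Moreover,
$N=X-Y$ satisfies $N=PNP$.

By Theorem~\ref{thm:BCL}, the function $s\mapsto\|Y+sN\|_r^2-(r-1)s^2\|N\|_r^2$ is convex. Its
right derivative at $0$ is at least $2\langle G,N\rangle$, because
$\|Y+sN\|_r\ge1+s\langle G,N\rangle$. Evaluating at $s=1$, and using
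$\langle G,N\rangle=\langle PGP,N\rangle$, we obtain
\[
\|X\|_r^2\ge1-2\|PGP\|_{r'}\|N\|_r+(r-1)\|N\|_r^2
\ge1-\frac{\|PGP\|_{r'}^2}{r-1}\ge1-20\theta^3.
\]
Therefore $Z_{n-1}/Z_n\ge(1-20\theta^3)^{r/2}\ge1-20\theta^3\ge2^{-30\theta^3}$.
\end{proof}

\section{An Example That Beats Independent Items}

The lower bound in Theorem~\ref{thm:exact} holds for all $t\le t_1$, so it is natural to guess that
it is always tight. We show that this guess is false.

\begin{theorem}\label{thm:example}
For all sufficiently small $\alpha>0$,
\[
E(\alpha)\ge2\alpha-\frac{1.4\,\alpha}{\log(1/\alpha)}.
\]
In contrast, $H(\beta)=2\alpha-(2+o(1))\,\alpha/\log(1/\alpha)$ for $\alpha=\alpha(t)$ as $t\to0$.
Hence $E(\alpha(t))>H(\beta)$ for all sufficiently small $t>0$.
\end{theorem}

\begin{proof}
We begin with the second claim. As $t\to0$, we have $\beta\sim2t^2$ and $\ln(1/\rho)\sim t^2$.
Thus $2\alpha(t)\sim\beta\log(1/\beta)$, and
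\[
2\alpha(t)-H(\beta)=2\log\frac1\rho+\beta\log\frac{\beta}{t^2}+(1-\beta)\log(1-\beta)\sim\beta.
\]
These two estimates give the claim.

For the first claim, take the $n=4^a$ items $\F_2^a\times\F_2^a$. To each $a\times a$ binary matrix
$X$ associate the set $S_X=\{(v,Xv):v\ne0\}$, and let $p$ be uniform on these sets. Two sets $S_X$
and $S_{X'}$ are disjoint exactly when $X+X'$ is invertible. So the nonzero singular values of
$A[p,p]$ are the absolute values of the Fourier coefficients of $f(X)=[X\text{ is invertible}]$.

These coefficients are classical~\cite{Del}, and we recall the computation. Let
$\pi_d=\prod_{i=1}^d(1-2^{-i})$. M\"obius inversion on the lattice of subspaces gives
\[
f(X)=\sum_W(-1)^{\dim W}2^{\binom{\dim W}{2}}[W\subseteq\ker X].
\]
The Fourier coefficient of $[W\subseteq\ker X]$ at a matrix $\xi$ is $2^{-a\dim W}$ if the rows of
$\xi$ lie in $W$, and is zero otherwise. For $\xi$ of rank $d$, the Gaussian binomial theorem gives
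\[
\hat f(\xi)=\sum_k\binom{a-d}{k}_{\!2}(-1)^{d+k}\,2^{\binom{d+k}{2}-a(d+k)}
=(-1)^d\,2^{\binom d2-ad}\,\pi_{a-d}.
\]

Let $r=2-(\log1.6)/a$. For fixed $d$ and $a\to\infty$, there are $(1+o(1))2^{2ad-d^2}/\pi_d$
matrices of rank $d$. Their contribution to $Z=\sum_\xi|\hat f(\xi)|^r$ therefore tends to
$\pi_\infty^2\,0.8^d/\pi_d$. Since $\pi_\infty>0.288$ and $1/\pi_d>3.25$ for $d\ge4$,
\[
\liminf_{a\to\infty}Z\ge0.288^2\Big(1+1.6+1.7+1.56+3.25\cdot\frac{0.8^4}{0.2}\Big)>1.03.
\]

Fix $a$ large enough that $Z\ge1$. Draw $\xi$ with probability $|\hat f(\xi)|^r/Z$, and let $\ell$
be the mean of $\log(1/|\hat f(\xi)|)$. We have $\ell\ge1$, because $|\hat f|\le\pi_a\le1/2$. For
$N$ independent draws, the law of large numbers gives
$\prod_i|\hat f(\xi_i)|=2^{-(\ell+o(1))N}$ with probability at least $1/2$. Each such tuple has
probability at most $2^{-(r\ell-o(1))N}$, so there are at least $2^{(r\ell-o(1))N}$ of them. Each
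contributes a singular value of size $2^{-(\ell+o(1))N}$ to the $N$th Kronecker power of $A[p,p]$.
Hence $E(\ell/n)\ge r\ell/n$.

By concavity, $E(\alpha)\ge r\alpha$ for every $\alpha\le4^{-a}$. It remains to choose
$a=\lfloor\frac12\log(1/\alpha)\rfloor$ and to note that $2\log1.6<1.4$.
\end{proof}

\section{Applications: Neighborhoods, Coverage Functions and RUMs}\label{sec:apps}

Sets $U_1,\dots,U_n\subseteq[m]$ define the \emph{normalized coverage function}
$f(S)=\frac1m|\bigcup_{i\in S}U_i|$. Equivalently, $mf(S)$ is the number of neighbors of $S$ in the
bipartite graph that joins $i$ to $U_i$. A sketch is \emph{$\eps$-multiplicative} if it returns
every $f(S)$ within $\eps f(S)$.

A \emph{RUM} is a distribution on rankings of $[n]$. Its \emph{winning distribution} on a nonempty
set $S$ is the law of the highest-ranked item of $S$.

\begin{theorem}\label{thm:apps}
Fix $\alpha>0$, and let $\eps=2^{-\alpha n}$ and $n/\eps^2\le m\le2^{n^2}$. Each of the following
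problems has bit complexity $2^{(E(\alpha)+o(1))n}$:
\begin{enumerate}
\item[(i)] sketching the neighborhood sizes of all subsets of $V_1$ in bipartite graphs with
$|V_1|=n$ and $|V_2|=m$, either $\eps m$-additively or $\eps$-multiplicatively;
\item[(ii)] sketching normalized coverage functions of $n$ subsets of $[m]$, either
$\eps$-additively or $\eps$-multiplicatively;
\item[(iii)] sketching all winning distributions of a RUM on $[n]$ within $\ell_p$-distance $\eps$,
for any $1\le p\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Problems (i) and (ii) are the same up to scaling. Normalized coverage functions are exactly the
profiles of uniform distributions on multisets of $m$ sets, namely the sets $\{i:u\in U_i\}$ for
$u\in[m]$. By Hoeffding's inequality, and since $2^{n+1}e^{-2\eps^2m}<1$, every profile is within
$\eps$ of one of them. So the additive complexity lies between $\kappa(n,2\eps)$ and
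$\kappa(n,\eps)$.

A multiplicative sketch is also additive, so it obeys the same lower bound. For the upper bound,
store an ordering with $|U_1|\le\dots\le|U_n|$. For each $k$, store
$m_k=|U_1\cup\dots\cup U_k|\le n|U_k|$. If $m_k>0$, also store an $(\eps/n)$-additive sketch of the
coverage function of $U_1,\dots,U_k$, normalized by $m_k$. A query whose largest index is $k$ is
then answered with unnormalized error at most $\eps m_k/n\le\eps|U_k|$, as required. The total size
is $n\kappa(n,\eps/n)+O(n\log(mn))$.

For (iii), fix an item $i$, and let $D_i$ be the law of the set of items ranked above $i$. Then $i$
wins in a set $S\ni i$ with probability $1-F_{D_i}(S\setminus\{i\})$. Every distribution in
$\cD_{n-1}$ arises as $D_n$ for some RUM, which gives the lower bound $\kappa(n-1,\eps)$. Sketching
each $D_i$ separately gives the upper bound $n\kappa(n-1,\eps/n)$.

In each case Corollary~\ref{cor:exponent} completes the proof.
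\end{proof}

\section{Conclusions and Future Work}

We showed that the quadratic bound for intersection profiles has the right exponent exactly when
$\eps=2^{-o(n)}$, and we computed the true exponent for $\eps=2^{-\alpha n}$ with
$\alpha\ge\alpha_0$. Two questions remain.

The formula~\eqref{eq:closed} holds for $t\in[t_0,t_1]$ and fails for small $t$. Where does it stop
being correct?

For small $\alpha$, the deficit $2\alpha-E(\alpha)$ lies between $\alpha^{3/2}/6$ and
$1.4\,\alpha/\log(1/\alpha)$. What is its order of growth?

\appendix

\section{Missing Proof from Section~\ref{sec:range}}\label{app:second}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
We keep the notation of the proof of Theorem~\ref{thm:schatten}, and we may assume
$\bar p\bar q>0$. Put $a=1-\theta=r/2$ and $\lambda_k=\sigma_k^2$.

\emph{Step 1: optimality conditions.}
Let $f$ and $g$ be real functions on $2^{[n]}$ with mean zero under $p$ and $q$, respectively. For
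small $|s|$, both $(1+sf)p$ and $(1+sg)q$ are distributions. Let
$B=U^\top\operatorname{diag}(f)U$ and $C=V^\top\operatorname{diag}(g)V$, which are symmetric. Under
the perturbed weighting, the nonzero squared singular values of $Y$ become the eigenvalues of
\[
W(s)=(I+sB)\Sigma(I+sC)\Sigma=\Sigma^2+s(B\Sigma^2+\Sigma C\Sigma)+s^2B\Sigma C\Sigma.
\]
So $\tr W(s)^a$ has a local maximum at $s=0$. The standard second-order expansion of a trace
function around a diagonal matrix reads
\[
\tr(\Sigma^2+K)^a=\sum_k\lambda_k^a+a\sum_k\lambda_k^{-\theta}K_{kk}
+\frac a2\sum_{k,l}\frac{\lambda_k^{-\theta}-\lambda_l^{-\theta}}{\lambda_k-\lambda_l}K_{kl}K_{lk}
+O(\|K\|^3),
\]
where the quotient is a derivative when $\lambda_k=\lambda_l$. It follows from the resolvent
expansion and does not require $K$ to be symmetric. The coefficient of $s$ must vanish, so
\begin{equation}\label{eq:first}
\sum_k\sigma_k^r(B_{kk}+C_{kk})=0.
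\end{equation}

For the coefficient of $s^2$, note that $K=B\Sigma^2+\Sigma C\Sigma$ satisfies
\[
K_{kl}K_{lk}=\lambda_k\lambda_l(B_{kl}^2+C_{kl}^2)
+(\lambda_k+\lambda_l)\sigma_k\sigma_lB_{kl}C_{kl}.
\]
The term $B\Sigma C\Sigma$ contributes
$\frac a2\sum_{k,l}(\lambda_k^{-\theta}+\lambda_l^{-\theta})\sigma_k\sigma_lB_{kl}C_{kl}$.
Altogether, the coefficient of $s^2$ is
\[
\frac a2\sum_{k,l}\Big(2\sigma_k\sigma_l\frac{\lambda_k^a-\lambda_l^a}{\lambda_k-\lambda_l}B_{kl}C_{kl}
+\lambda_k\lambda_l\frac{\lambda_k^{-\theta}-\lambda_l^{-\theta}}{\lambda_k-\lambda_l}
(B_{kl}^2+C_{kl}^2)\Big),
\]
and it must be nonpositive. Define
\[
w_{kl}=(\sigma_k\sigma_l)^a,\qquad x_{kl}=\ln\frac{\sigma_k}{\sigma_l},\qquad
h_c(x)=\frac{\sinh cx}{\sinh x}\quad\text{with }h_c(0)=c.
\]
Substituting $\lambda_k=\sigma_k\sigma_le^{x_{kl}}$ and $\lambda_l=\sigma_k\sigma_le^{-x_{kl}}$,
the condition becomes
\begin{equation}\label{eq:second}
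2\sum_{k,l}w_{kl}h_a(x_{kl})B_{kl}C_{kl}\le\sum_{k,l}w_{kl}h_\theta(x_{kl})(B_{kl}^2+C_{kl}^2).
\end{equation}
We will use that $0\le h_c\le c$ for $0\le c\le1$, and that
\begin{equation}\label{eq:mean}
w_{kl}\le w_{kl}\cosh(ax_{kl})=\tfrac12(\sigma_k^r+\sigma_l^r).
\end{equation}

\emph{Step 2: perturbing the frequency of item $n$.}
Let $\hat P=U^\top PU$ and $\hat Q=V^\top PV$. Apply~\eqref{eq:first} with
$f(S)=[n\in S]-\Pr_{S'\sim p}[n\in S']$ and $g=0$. This shows that $\bar p=\Pr_{S\sim p}[n\in S]$.
Likewise, $\bar q=\Pr_{T\sim q}[n\in T]$. We may therefore use~\eqref{eq:second} with
\[
B=(\hat P-\bar pI)/\sqrt{\bar p},\qquad C=(\bar qI-\hat Q)/\sqrt{\bar q}.
\]
Since $0\preceq\hat P,\hat Q\preceq I$, we have
\begin{equation}\label{eq:squares}
\sum_{k,l}\sigma_k^r\hat P_{kl}^2\le\bar p,\qquad \sum_{k,l}\sigma_k^r\hat Q_{kl}^2\le\bar q.
\end{equation}
Hence $\sum_{k,l}\sigma_k^rB_{kl}^2\le(\bar p-\bar p^2)/\bar p\le1$, and similarly for $C$.
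By~\eqref{eq:mean}, the right side of~\eqref{eq:second} is at most $2\theta$. Expanding the left
side, we obtain
\begin{equation}\label{eq:gamma}
a\bar p\bar q-\Gamma\le\theta\sqrt{\bar p\bar q},\qquad\text{where }
\Gamma=\sum_{k,l}w_{kl}h_a(x_{kl})\hat P_{kl}\hat Q_{kl}.
\end{equation}

\emph{Step 3: using the zero block.}
From $PYP=0$ we get $\hat P\Sigma\hat Q=0$. Symmetrizing in $k$ and $l$,
\[
0=\tr(\hat P\Sigma\hat Q\Sigma^{r-1})=\sum_{k,l}w_{kl}\cosh(\theta x_{kl})\hat P_{kl}\hat Q_{kl}.
\]
The addition formula for $\sinh$, together with $\cosh x\le2\cosh(\theta x)\cosh(ax)$, gives
\[
0\le\cosh(\theta x)-h_a(x)=h_\theta(x)\cosh x\le h_{2\theta}(x)\cosh(ax)\le2\theta\cosh(ax).
\]
Subtract the vanishing sum from $\Gamma$. By~\eqref{eq:mean}, \eqref{eq:squares} and
Cauchy--Schwarz,
\[
|\Gamma|\le2\theta\sum_{k,l}\sigma_k^r\,|\hat P_{kl}\hat Q_{kl}|\le2\theta\sqrt{\bar p\bar q}.
\]
With~\eqref{eq:gamma}, this yields $\sqrt{\bar p\bar q}\le3\theta/(1-\theta)\le4\theta$.
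\end{proof}

\end{document}
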